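\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\mean}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}

\title[Information loss for Dunkl processes]{The information loss of martingale estimating functions for Dunkl processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The multiplicity parameter of a discretely observed Dunkl process in $\R^N$ can be estimated from the first eigenfunction of its modulus, which is a Bessel process. We determine how much Fisher information this discards. For every root system and every positive multiplicity the loss is at most of order $N$, whereas for the classical root systems the estimator retains information of order $N^2$. For Dyson's Brownian motion we show that the loss per particle converges to the specific heat of the logarithmic gas, up to an explicit factor. The estimator is efficient as $N\to\infty$ exactly when the distance between observations is large compared with $1/N$, whether or not the jumps of the Dunkl process are seen. If the scale of the process is unknown, the discarded part is all that remains, and we give an estimator which attains it.
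\end{abstract}

\maketitle

\section{Introduction}
When the transition density of a Markov process is intractable, its score function may be replaced by a martingale estimating function, cf. \cite{BS}. Such functions can be built from eigenfunctions of the generator \cite{KS}, and their quality is measured by their distance from the score \cite{GH}. Hufnagel and Woerner \cite{HW} applied this method to a stationary modification of the Bessel process with index $\vartheta$. The first eigenfunction gives an explicit estimator. For widely spaced observations the second one lowers the variance by the fraction $1/(2\vartheta+5)$. They also pointed out that one obtains an estimator for the multiplicity $k$ of a Dunkl process by passing to its modulus, see also \cite{H}.

We ask what this procedure loses. For a Dunkl process in $\R^N$ it discards the jumps, the direction of the process and all eigenfunctions but one. We consider the stationary version with speed of mean reversion $\alpha$, observed at distance $\Delta$. If the root system has $m$ positive roots, the inverse variance of the estimator per observation is
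$$I_1=\frac{m^2}{km+N/2}\tanh(\alpha\Delta).$$
We compare $I_1$ with the Fisher information $I$ of the Dunkl process and with the Fisher information $I^W$ of its continuous part, the multivariate Bessel process. Both involve the derivative of the Dunkl kernel with respect to $k$, for which no usable formula is available. The continuously observed process is of no help in general, as its drift is not square integrable for $k\le 1/2$.

Our first result is the bound $I^W-I_1\le 10N/k^2$, valid for all root systems and all $k,\alpha,\Delta>0$. It holds for $I$ as well, up to a factor which is logarithmic in $1/(\alpha\Delta)$. The main result concerns the root system $A_{N-1}$, where the Bessel process is Dyson's Brownian motion with $\beta=2k$. If $N\to\infty$ and $N\alpha\Delta\to\infty$, then
\begin{equation}\label{eq:main}
I^W=I_1+N\kappa(k)+o(N),\qquad \kappa(k):=\frac1k-\psi'(1+k)>0,
\end{equation}
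where $\psi$ is the digamma function. The quantity $k^2\kappa(k)$ is Dyson's specific heat of the logarithmic gas, cf. \cite{Me}. In particular, the leading term of the loss does not depend on $\Delta$.

We deduce that $I_1/I\to1$ if and only if $N\alpha\Delta\to\infty$. This threshold is the time of local relaxation predicted in \cite{Dy}, cf. \cite{ESY}, but we need no results on universality. Furthermore, if the scale of the process is unknown, the information drops to $N\kappa(k)+o(N)$, and an estimator based on the direction alone is efficient.

Closest to our setting is the work of Amorino, Ma{\l}ecki and Shevchenko \cite{AMS}. They estimate the repulsion parameter of singular particle systems as $N\to\infty$, from continuous and from discrete data. For Dyson's Brownian motion their estimator also depends only on a squared Bessel process. The recovery of $\beta$ from a single configuration is discussed in \cite{GL}. We are not aware of earlier results on the size of $I-I_1$ or $I^W-I_1$ for large $N$.

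Section 2 contains the required facts on Dunkl processes. The general bounds are proved in Section 3 and the expansion \eqref{eq:main} in Section 4. Section 5 deals with an unknown scale.

\section{Basic results on Dunkl processes and their stationary version}
Let $R\subset\R^N$ be a reduced root system of unit vectors, with a positive subsystem $R_+$ of $m\ge1$ elements, reflections $r_v$ and reflection group $W$. We fix a constant multiplicity $k>0$ and put
$$f^v:=f\circ r_v,\qquad \ell(x):=\sum_{v\in R_+}\log|\langle v,x\rangle|,\qquad a:=km+\frac N2 .$$
The Dunkl operators $T_if=\partial_if+k\sum_{v\in R_+}v_i(f-f^v)/\langle v,x\rangle$ commute, and the Dunkl Laplacian is
$$\D_kf:=\sum_{i=1}^NT_i^2f=\D_0f+k\sum_{v\in R_+}\left(\frac{2\partial_vf}{\langle v,x\rangle}-\frac{f-f^v}{\langle v,x\rangle^2}\right),$$
where $\D_0$ is the ordinary Laplacian. The Dunkl process $Y$ has generator $\frac12\D_k$, and $|Y|$ is a Bessel process with index $a-1$. Its semigroup is
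$$H_tf(x)=\frac1{c_kt^a}\int f(y)\,e^{-\frac{|x|^2+|y|^2}{2t}}E_k(x/t,y)\,e^{2k\ell(y)}\diff y,\qquad c_k:=\int e^{-\frac{|y|^2}2+2k\ell(y)}\diff y,$$
and equals $e^{t\D_k/2}$ on polynomials, see \cite{R98,RV}. The Dunkl kernel $E_k$ is symmetric and satisfies $E_k(wx,wy)=E_k(x,y)$ for $w\in W$ and $E_k(\lambda x,y)=E_k(x,\lambda y)$. We use two further properties.
\begin{itemize}
\item[(a)] $E_k(x,y)=\int e^{\langle x,\eta\rangle}\nu_y(\mathrm d\eta)$ for a probability measure $\nu_y$ on $\{|\eta|\le|y|\}$, see \cite[Proposition 5.1]{R99}.
\item[(b)] $E_k(x,y)$ is holomorphic in $k$ for $\operatorname{Re}k>0$, and there it satisfies $|E_k(x,y)|\le\sqrt{|W|}\,e^{|x||y|}$, see \cite{Op,dJ}.
\end{itemize}

As in \cite{HW}, we fix $\alpha>0$ and consider
$$X_t:=e^{-\alpha t}Y_{\tilde t},\qquad \tilde t:=\frac{e^{2\alpha t}-1}{2\alpha}\ge t .$$
This process has generator $L=\frac12\D_k-\alpha\langle x,\nabla\rangle$ and semigroup $P_tf=H_{\tilde t}[f(e^{-\alpha t}\,\cdot)]$. It is reversible with respect to the probability density
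$$\mu\propto e^{-U},\qquad U(x):=\alpha|x|^2-2k\ell(x),$$
and we always start it in $\mu$. With $q_t:=e^{-2\alpha t}$, its transition density is $p_t(x,y)=u_t(x,y)\mu(y)$, where
$$u_t(x,y)=(1-q_t)^{-a}\exp\left(-\frac{\alpha q_t(|x|^2+|y|^2)}{1-q_t}\right)E_k\left(\frac{2\alpha\sqrt{q_t}}{1-q_t}\,x,y\right).$$
The orbit $WX_t$ is the multivariate Bessel process. It is described by
$$u_t^W(x,y):=\frac1{|W|}\sum_{w\in W}u_t(x,wy),\qquad p_t^W(x,y):=u_t^W(x,y)\mu(y).$$

We write $Q_t[h]:=\mean\, h(X_0,X_t)$. The norm of $L^2(Q_\Delta)$ and of $L^2(\mu)$ is $\|\cdot\|$ and the inner product is $(\cdot,\cdot)$, while $|\cdot|$ is the Euclidean norm of a vector or an array. A bar denotes centring under $\mu$. A function of $(x,y)$ is called invariant if it is $W$-invariant in each variable.

By (a), $\log u_t$ and its derivatives in $t$ and $y$ grow at most polynomially, locally uniformly in $t>0$, and $\mu(x)p_t(x,y)$ has Gaussian tails. By (b) and Cauchy's inequality, so has $\mu(x)\partial_kp_t(x,y)$. This justifies the differentiations under integrals and the integrations by parts below. It also shows that polynomials are dense in $L^2(Q_\Delta)$ and $L^2(\mu)$, and that invariant polynomials are dense among invariant functions.

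The generator $L$ acts on polynomials of degree $j$ as multiplication by $-\alpha j$, up to terms of lower degree. Hence its eigenvalues are $-\alpha j$, $j\geq 0$, and counting homogeneous polynomials gives
\begin{equation}\label{eq:trace}
\iint u_t^2\diff\mu\diff\mu=(1-e^{-2\alpha t})^{-N}.
\end{equation}
The square field operator of both $L$ and $\frac12\D_k$ is
$$\Gamma(f,h):=L(fh)-fLh-hLf=\langle\nabla f,\nabla h\rangle+\frac k2\sum_{v\in R_+}\frac{(f-f^v)(h-h^v)}{\langle v,x\rangle^2}.$$
We have $\int hLf\diff\mu=-\frac12\int\Gamma(f,h)\diff\mu$. For polynomials $f$ the usual interpolation, cf. \cite{BGL}, yields
\begin{equation}\label{eq:interpol}
P_tf^2-(P_tf)^2=\int_0^tP_s\Gamma(P_{t-s}f,P_{t-s}f)\diff s,
\end{equation}
and likewise for $H_t$.

Next we factorise $H_t$ through the Gaussian semigroup, which is a form of \cite[Corollary 3.3]{R99}. Consider the probability measure
$$\rho(\mathrm d\eta,\mathrm dy):=c_k^{-1}t^{-a}e^{-|y|^2/(2t)+2k\ell(y)}\,\nu_y(\mathrm d\eta)\diff y .$$
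By (a) we have $H_tf(x)=\int f(y)e^{\langle x,\eta\rangle/t-|x|^2/(2t)}\diff\rho$. The choice $f=1$ shows that $\eta$ is centred Gaussian with covariance $t\,\mathrm{Id}$ under $\rho$. If $\Lambda_t$ is the conditional law of $y$ given $\eta$, then
$$H_tf(x)=\mean\,(\Lambda_tf)(x+\sqrt tZ)$$
with a standard normal vector $Z$. Bessel's inequality for the Hermite expansion of $\Lambda_tf(x+\sqrt t\,\cdot)$ and $(\Lambda_tf)^2\le\Lambda_tf^2$ give
\begin{equation}\label{eq:deriv}
|\nabla^jH_tf|^2\le j!\,t^{-j}H_tf^2,\qquad |\nabla^jP_tf|^2\le j!\,t^{-j}P_tf^2
\end{equation}
for polynomially bounded $f$ and $j\ge1$. Since a Markov kernel does not increase relative entropy, we also obtain
\begin{equation}\label{eq:KL}
\int p_t(y,x)\log\frac{p_t(y,x)}{p_t(y',x)}\diff x\le\frac{|y-y'|^2}{2t}.
\end{equation}

Finally, $U$ is convex on each Weyl chamber and $W$-invariant. For a log-concave probability density proportional to $e^{-U}$ on $\R^N$ one has
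\begin{equation}\label{eq:varent}
\Var U\le N,\qquad \mean\, U-\min U\le N,
\end{equation}
see \cite[Theorem 2.3 and Corollary 4.5]{FMW}. Conditioning on a chamber, we see that \eqref{eq:varent} holds under $\mu$.

\section{Information loss of the estimator based on the first eigenfunction}
We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ and put $q:=q_\Delta$. The function $\phi(x):=\alpha|x|^2-a$ satisfies $L\phi=-2\alpha\phi$ and $\|\phi\|^2=a$. It leads to the estimating function
$$g(x,y):=\frac{\phi(y)-q\phi(x)}{1-q},\qquad \|g\|^2=a\coth(\alpha\Delta),$$
and to the estimator of \cite{HW}, which in terms of $k$ reads
$$\widehat k_n=\frac1m\left(\frac{\alpha\sum_{i=1}^n(|X_{i\Delta}|^2-q|X_{(i-1)\Delta}|^2)}{n(1-q)}-\frac N2\right).$$
It is unbiased with variance $\|g\|^2/(nm^2)=1/(nI_1)$.

The scores and the Fisher information of one transition are
$$S:=\partial_k\log p_\Delta,\quad S^W:=\partial_k\log p^W_\Delta,\qquad I:=\|S\|^2,\quad I^W:=\|S^W\|^2 .$$
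Here $S^W$ is the conditional expectation of $S$ given the two orbits. A regular martingale estimating function $h$ has asymptotic variance $\|h\|^2/(S,h)^2$. This is at least $1/I$, and at least $1/I^W$ if $h$ is invariant. Differentiating $P_\Delta(\alpha|\cdot|^2)=q\alpha|x|^2+(1-q)a$ in $k$ gives $(S,g)=m$. Therefore
\begin{equation}\label{eq:dist}
I-I_1=\min_{c\in\R}\|S-cg\|^2,\qquad I^W-I_1=\min_{c\in\R}\|S^W-cg\|^2 .
\end{equation}

\begin{theorem}\label{theo:general}
For every root system and all $k,\alpha,\Delta>0$ we have $I_1\le I^W\le I$ and
\begin{itemize}
\item[(i)] $\displaystyle I^W-I_1\le\frac{10N}{k^2}$,
\item[(ii)] $\displaystyle I-I_1\le\frac N{k^2}\left(12+4\log\left(1+\frac1{\alpha\Delta}\right)\right)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof:]
We test $S$ against a polynomial $f(x,y)$. All operators act on the second variable, and we put $F_t:=P_{\Delta-t}f$. Since $P_t$ is a matrix exponential on polynomials of bounded degree and $k\,\partial_kL=\frac12(\D_k-\D_0)$, Duhamel's formula gives
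\begin{equation}\label{eq:duhamel}
k(S,f)=\frac12\int_0^\Delta Q_t[\D_kF_t]\diff t-\frac12\int_0^\Delta\delta_f(t)\diff t,\qquad \delta_f(t):=Q_t[\D_0F_t].
\end{equation}
The integral $(S,f)$ converges absolutely, although we do not yet know that $I<\infty$. We also need the scores for the time parameter,
$$\tau:=\partial_t\log u_t|_{t=\Delta},\qquad \tau^W:=\partial_t\log u^W_t|_{t=\Delta}.$$
As $L$ commutes with $P_t$, we have
\begin{equation}\label{eq:tau}
Q_t[LF_t]=(\tau,f)\qquad\text{for all }t\in[0,\Delta].
\end{equation}

\textbf{Step 1:} We compute the first integral in \eqref{eq:duhamel}. Put $A(t):=\frac12Q_t[\D_kF_t]$. From $\D_kP_s=e^{-2\alpha s}P_s\D_k$ we get $A(t)=e^{-2\alpha(\Delta-t)}A(\Delta)$. Moreover, $\Gamma(\phi,F_t)=2\alpha\langle y,\nabla F_t\rangle=(\D_k-2L)F_t$, so that
$$\frac{\mathrm d}{\mathrm dt}\left(e^{-2\alpha(\Delta-t)}Q_t[\phi(y)F_t]\right)=2e^{-2\alpha(\Delta-t)}\big(A(t)-(\tau,f)\big).$$
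Integration over $[0,\Delta]$ yields
$$(1-q)(g,f)=\frac{1-q^2}{2\alpha}A(\Delta)-\frac{1-q}\alpha(\tau,f),$$
and hence
\begin{equation}\label{eq:first}
\frac12\int_0^\Delta Q_t[\D_kF_t]\diff t=\frac{1-q}{2\alpha}A(\Delta)=\tanh(\alpha\Delta)\,(g+\tau/\alpha,f).
\end{equation}

\textbf{Step 2:} The bound for $\delta_f(t)$ which follows from \eqref{eq:deriv} is not integrable at $t=\Delta$. We therefore reverse time on $[\Delta/2,\Delta]$, in the spirit of \cite{LZ}. The operator $\frac12\D_0+s(L-\frac12\D_0)$ is the generator with parameters $(sk,s\alpha)$, so it is symmetric with respect to $e^{-sU}$. Differentiating this symmetry at $s=1$, we find for polynomials $h_1,h_2$ on $\R^N$
\begin{equation}\label{eq:green}
\frac12\int(h_1\D_0h_2-h_2\D_0h_1)\diff\mu=\int\bar U\,(h_2Lh_1-h_1Lh_2)\diff\mu .
\end{equation}
Let $f^*(x,y):=f(y,x)$ and $w_f(t):=\mean\big[\bar U(X_t)f(X_0,X_\Delta)\big]$. If $f(x,y)=f_1(x)f_2(y)$, we take $h_1=P_tf_1$ and $h_2=P_{\Delta-t}f_2$. Then $w_f(t)=\int\bar Uh_1h_2\diff\mu$, and \eqref{eq:green} becomes
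$$\delta_f(t)-\delta_{f^*}(\Delta-t)=2w_f'(t).$$
By linearity this holds for all $f$. Together with \eqref{eq:duhamel} and \eqref{eq:first} we obtain
\begin{equation}\label{eq:key}
\begin{split}
k(S,f)={}&\tanh(\alpha\Delta)\,(g+\tau/\alpha,f)-w_f(\Delta)+w_f(\Delta/2)\\
&-\frac12\int_0^{\Delta/2}\big(\delta_f(t)+\delta_{f^*}(t)\big)\diff t .
\end{split}
\end{equation}

By reversibility $U(X_\Delta)$ and $U(X_{\Delta/2})$ have nonnegative covariance, so \eqref{eq:varent} gives $|w_f(\Delta)-w_f(\Delta/2)|\le\sqrt{2N}\|f\|$. From $|\D_0F_t|\le\sqrt N|\nabla^2F_t|$ and \eqref{eq:deriv} we get $|\delta_f(t)|\le\sqrt{2N}\|f\|/(\Delta-t)$. As $\|f^*\|=\|f\|$, it follows that
\begin{equation}\label{eq:rest}
\big|\big(kS-\tanh(\alpha\Delta)g,f\big)\big|\le\sqrt{2N}(1+\log2)\|f\|+\Delta|(\tau,f)| .
\end{equation}

\textbf{Step 3:} We bound $\tau$. For $0<t\le\Delta$ define
$$K(t):=\iint\left(\frac{|\nabla u_t|^2}{u_t}+k\sum_{v\in R_+}\frac{(u_t-u_t^v)^2}{(u_t+u_t^v)\langle v,y\rangle^2}\right)\diff\mu\diff\mu,$$
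and let $K^W(t)$ be the same expression for $u^W_t$, in which the sum vanishes. By \eqref{eq:tau} we have $(\tau,f)=-\frac12\iint\Gamma(u_t,F_t)\diff\mu\diff\mu$. We apply the Cauchy--Schwarz inequality with weight $u_t$ in the gradient term and weight $(u_t+u_t^v)/2$ in the reflection terms. Since $\mu$ is $W$-invariant, this gives
$$4(\tau,f)^2\le K(t)\,Q_t[\Gamma(F_t,F_t)].$$
By \eqref{eq:interpol} the last factor has integral at most $\|f\|^2$ over $[0,\Delta]$. For invariant $f$ we may replace $u_t$ by $u_t^W$ throughout. Thus
\begin{equation}\label{eq:K}
\|\tau\|^2\int_0^\Delta\frac{4\diff t}{K(t)}\le1,\qquad\|\tau^W\|^2\int_0^\Delta\frac{4\diff t}{K^W(t)}\le1 .
\end{equation}

Fix $y$ and put $h:=\partial_{y_i}\log u_t(\cdot,y)$. The symmetry of $u_t$ gives $\partial_iP_th(y)=P_th^2(y)$, so \eqref{eq:deriv} implies $P_th^2(y)\le1/t$. Consequently
\begin{equation}\label{eq:grad}
\iint\frac{|\nabla u_t|^2}{u_t}\diff\mu\diff\mu\le\frac Nt .
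\end{equation}
By convexity $K^W(t)\le N/t$, and \eqref{eq:K} yields
\begin{equation}\label{eq:tauW}
\Delta^2\|\tau^W\|^2\le N/2 .
\end{equation}

For a second bound we use the entropy $\mathcal H(t):=\iint u_t\log u_t\diff\mu\diff\mu$. By Jensen's inequality it lies between $0$ and $\log\iint u_t^2\diff\mu\diff\mu$. The elementary inequality
\begin{equation}\label{eq:logmean}
\frac{2(b-b')^2}{b+b'}\le(b-b')\log\frac b{b'},\qquad b,b'>0,
\end{equation}
shows that $K(t)\le\iint\Gamma(u_t,\log u_t)\diff\mu\diff\mu=-2\mathcal H'(t)$. Hence $\int_{\Delta/2}^\Delta K\diff t\le2\mathcal H(\Delta/2)$, and the Cauchy--Schwarz inequality gives $\int_{\Delta/2}^\Delta4K^{-1}\diff t\ge\Delta^2/(2\mathcal H(\Delta/2))$. The same argument applies to $u^W$. By \eqref{eq:K},
\begin{equation}\label{eq:entropy}
\Delta^2\|\tau\|^2\le2\log\iint u_{\Delta/2}^2\diff\mu\diff\mu,\qquad\Delta^2\|\tau^W\|^2\le2\log\iint(u^W_{\Delta/2})^2\diff\mu\diff\mu .
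\end{equation}
In view of \eqref{eq:trace}, this implies $\Delta^2\|\tau\|^2\le2N\log(1+1/(\alpha\Delta))$.

\textbf{Step 4:} By \eqref{eq:rest} there is $\widetilde S\in L^2(Q_\Delta)$ with $(\widetilde S,f)=(S,f)$ for all polynomials $f$. The signed measure $(S-\widetilde S)Q_\Delta$ has exponential moments and annihilates polynomials, so $S=\widetilde S$. Now \eqref{eq:rest} gives
\begin{equation}\label{eq:final}
\|kS-\tanh(\alpha\Delta)g\|\le\sqrt{2N}(1+\log2)+\Delta\|\tau\| .
\end{equation}
Restricting to invariant $f$, we get the same inequality for $S^W$ and $\tau^W$. Assertion (i) follows from \eqref{eq:dist}, \eqref{eq:tauW} and $2(\frac32+\log2)^2<10$. Assertion (ii) follows from the bound for $\|\tau\|$ in Step 3 and $4(1+\log2)^2<12$.
\end{proof}

If $R$ is irreducible and spans $\R^N$, then $m=Nh/2$ with the Coxeter number $h$, and (i) reads
$$\frac{I^W-I_1}{I_1}\le\frac{20(kh+1)}{(kh)^2}\coth(\alpha\Delta).$$
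This limits the gain from any number of invariant eigenfunctions with arbitrary weights. For $N=1$ the bound is of order $1/k$ as $k\to\infty$, like the gain found in \cite{HW} for the second eigenfunction. For the classical root systems $h$ is of order $N$. So for fixed $k$ and $\alpha\Delta$ the relative loss is $O(1/N)$, and by (ii) this remains true when the jumps are taken into account.

\section{The exact loss for Dyson's Brownian motion}
From now on $N\ge2$ and $R_+=\{(e_i-e_j)/\sqrt2:i<j\}$, so that $m=N(N-1)/2$. The letter $C$ and the symbol $O$ refer to constants which depend only on $k$. The part of the score which is missed by $g$ will be described by
$$\omega(x):=2\ell(x/|x|).$$
Under $\mu$ the radius and the direction are independent. The variable $\alpha|x|^2$ is gamma distributed with shape $a$, and $x/|x|$ has a density proportional to $e^{k\omega}$ on the sphere. Mehta's integral \cite{Me} states that
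$$c_k=2^{-km}(2\pi)^{N/2}\prod_{j=1}^N\frac{\Gamma(1+jk)}{\Gamma(1+k)} .$$
Passing to polar coordinates and differentiating in $k$, we find
\begin{align*}
M(k)&:=\int\omega\diff\mu=\sum_{j=1}^Nj\psi(1+jk)-N\psi(1+k)-m\psi(a)-m\log4,\\
V&:=\|\bar\omega\|^2=M'(k)=\sum_{j=1}^Nj^2\psi'(1+jk)-N\psi'(1+k)-m^2\psi'(a).
\end{align*}
Since $\psi'(1+x)=x^{-1}-\frac12x^{-2}+O(x^{-3})$, the first sum in $V$ equals $\frac{m+N}k-\frac N{2k^2}+O(\log N)$, while $m^2\psi'(a)=\frac mk-\frac N{2k^2}+O(1)$. Hence
\begin{equation}\label{eq:V}
V=N\kappa(k)+O(\log N).
\end{equation}
Note that $\kappa(k)>0$, because $\psi'(1+k)=\sum_{j\ge1}(k+j)^{-2}<1/k$.

\begin{theorem}\label{theo:exact}
Let $N\alpha\Delta\ge1$ and $\varepsilon:=1+\big(N/(\alpha\Delta)\big)^{1/4}$. Then for every $k>0$
\begin{itemize}
\item[(i)] $\big\|S^W-k^{-1}\tanh(\alpha\Delta)\,g-\bar\omega(y)\big\|\le C\varepsilon$ and
\item[(ii)] $\big|I^W-I_1-N\kappa(k)\big|\le C\sqrt N\,\varepsilon$.
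\end{itemize}
\end{theorem}
As $\sqrt N\varepsilon=\sqrt N+N(N\alpha\Delta)^{-1/4}$, this contains \eqref{eq:main}.

\begin{proof}[Proof:]
Passing to $\sqrt\alpha X_{t/\alpha}$ we may assume $\alpha=1$. We show that for invariant $f$ all terms in \eqref{eq:key} are small, except for $(g,f)$ and $w_f(\Delta)$.

\textbf{Step 1:} We locate the particles. On the chamber $x_1>\dots>x_N$ the function $U$ is minimal at the point $z$ for which $z/\sqrt k$ is the vector of zeros of the $N$-th Hermite polynomial. These zeros have modulus at most $\sqrt{2N+1}$ and distance at least $\pi/\sqrt{2N+1}$ from each other, see \cite[Chapter VI]{Sz}. Since $\nabla U(z)=0$, we have on this chamber
$$U(x)-U(z)=|x-z|^2+2k\sum_{v\in R_+}(s_v-1-\log s_v),\qquad s_v:=\frac{\langle v,x\rangle}{\langle v,z\rangle}.$$
All terms are nonnegative, and $s-1-\log s\ge1/6$ for $s\le1/2$. If $x$ is the ordered configuration under $\mu$, then \eqref{eq:varent} gives $\mean|x-z|^2\le N$ and
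\begin{equation}\label{eq:location}
\mean\max_i|x_i|\le C\sqrt N,\qquad\mean\,\#\{v\in R_+:s_v\le1/2\}\le3N/k .
\end{equation}

\textbf{Step 2:} We improve the bound for the Laplacian. For a symmetric polynomial $F$ on $\R^N$ we write $F_i,F_{ij}$ for its partial derivatives and define the polynomials
$$d_{ij}:=\frac{F_i-F_j}{x_i-x_j}\quad(i\ne j),\qquad d_{ii}:=0 .$$
A direct computation gives
$$T_jF=F_j,\qquad T_iT_jF=F_{ij}-kd_{ij}\quad(i\ne j),\qquad\sum_j\Gamma(F_j,F_j)=|\nabla^2F|^2+k|d|^2 .$$
Hence the array $\mathcal TF:=(T_iT_jF)_{i\ne j}$ satisfies $|\mathcal TF|^2\le(1+k)\sum_j\Gamma(F_j,F_j)$. The Dunkl operators commute with $H_t$. Applying \eqref{eq:interpol} to the derivatives of a symmetric polynomial $h$, and then Jensen's inequality, we obtain
$$(1+k)H_t|\nabla h|^2\ge\int_0^tH_s|\mathcal TH_{t-s}h|^2\diff s\ge t\,|\mathcal TH_th|^2 .$$
We take $h=H_tf$ for a symmetric polynomial $f$ and use \eqref{eq:deriv} twice:
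\begin{align*}
|\mathcal TH_{2t}f|^2&\le(1+k)\,t^{-2}H_{2t}f^2,\\
|\nabla\mathcal TH_{3t}f|^2&\le t^{-1}H_t|\mathcal TH_{2t}f|^2\le(1+k)\,t^{-3}H_{3t}f^2 .
\end{align*}
Now let $F=H_tf$. As $kd_{ij}=F_{ij}-T_iT_jF$ for $i\neq j$, these bounds and \eqref{eq:deriv} with $j=2,3$ yield
\begin{equation}\label{eq:d}
|\nabla^2F|+|d|+\sqrt t\,|\nabla d|\le Ct^{-1}\sqrt{H_tf^2}.
\end{equation}

Differentiating $F_i-F_j=(x_i-x_j)d_{ij}$ with respect to $x_i$, we find
\begin{equation}\label{eq:diag}
F_{ii}=F_{ij}+d_{ij}+(x_i-x_j)\partial_id_{ij},
\end{equation}
which trivially holds for $i=j$ as well. We divide $\R$ into cells of length $\sqrt t$ and denote by $n_t(x)$ the number of cells containing a coordinate of $x$. Put $b_{ij}:=1/l$ if $x_i$ and $x_j$ lie in the same cell and this cell contains $l$ coordinates, and $b_{ij}:=0$ otherwise. Then $\sum_jb_{ij}=1$ and $\sum_{i,j}b_{ij}^2=n_t(x)$. We multiply \eqref{eq:diag} by $b_{ij}$ and sum over $i,j$. The Cauchy--Schwarz inequality and \eqref{eq:d} give
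$$|\D_0H_tf(x)|\le Ct^{-1}\sqrt{n_t(x)\,H_tf^2(x)} .$$
By the space-time transformation, the same holds with $P_s$ in place of $H_t$ and $t=\tilde s$. We have $n_t(x)\le2+2\max_i|x_i|/\sqrt t$, so \eqref{eq:location} gives $\int n_{\tilde s}\diff\mu\le C(1+\sqrt{N/s})$. Moreover, $1/\tilde s\le C\min(s^{-1},s^{-5/4})$ for all $s>0$. Another application of the Cauchy--Schwarz inequality now shows that
\begin{equation}\label{eq:laplace}
\int|\D_0P_sf|\diff\mu\le CN^{1/4}s^{-5/4}\|f\|,\qquad|\delta_f(t)|\le CN^{1/4}(\Delta-t)^{-5/4}\|f\| .
\end{equation}
In the first inequality $f$ is a symmetric polynomial on $\R^N$, and in the second one it is an invariant polynomial in $(x,y)$. In particular, the integral in \eqref{eq:key} is at most $C(N/\Delta)^{1/4}\|f\|$ in modulus.

\textbf{Step 3:} We show that the energy $U$ decorrelates quickly. Let $f$ be a symmetric polynomial. Formula \eqref{eq:green} with $h_1=1$ and $h_2=P_sf$ reads
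$$\frac{\mathrm d}{\mathrm ds}(\bar U,P_sf)=-\frac12\int\D_0P_sf\diff\mu .$$
We integrate over $s\in[r,\infty)$ and use \eqref{eq:laplace} and $(\bar U,P_sf)\to0$ as $s\to\infty$. Since $P_r\bar U$ is symmetric, this proves
\begin{equation}\label{eq:decay}
\|P_r\bar U\|\le C(N/r)^{1/4},\qquad r>0 .
\end{equation}

Now let $f(x,y)$ be an invariant polynomial and consider the martingale $Z_t:=(P_{\Delta-t}f)(X_0,X_t)$. By \eqref{eq:interpol} and \eqref{eq:deriv},
$$\mean(Z_t-Z_s)^2\le\frac{2(t-s)}\Delta\|f\|^2,\qquad 0\le s\le t\le\Delta/2 .$$
Put $r_j:=2^{-j-1}\Delta$ and $t_j:=\Delta/2-r_j$, so that $t_0=0$ and $t_j-t_{j-1}=r_j$. We expand $Z_{\Delta/2}=Z_0+\sum_{j\ge1}(Z_{t_j}-Z_{t_{j-1}})$ in $L^2$ and insert this into $w_f(\Delta/2)=\mean[\bar U(X_{\Delta/2})Z_{\Delta/2}]$. In the $j$-th term the Markov property allows us to replace $\bar U(X_{\Delta/2})$ by $P_{r_j}\bar U(X_{t_j})$. Therefore \eqref{eq:decay} gives
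$$|w_f(\Delta/2)|\le C\|f\|\sum_{j\ge0}\left(\frac N{r_j}\right)^{1/4}\left(\frac{2r_j}\Delta\right)^{1/2}\le C\left(\frac N\Delta\right)^{1/4}\|f\| .$$

\textbf{Step 4:} The symmetric polynomials are freely generated by elements of degrees $1,\dots,N$. Hence the analogue of \eqref{eq:trace} for $u_t^W$ has the right-hand side $\prod_{j=1}^N(1-e^{-2jt})^{-1}$, and \eqref{eq:entropy} yields
\begin{equation}\label{eq:tausmall}
\Delta^2\|\tau^W\|^2\le-2\sum_{j\ge1}\log(1-e^{-j\Delta})\le\frac{\pi^2}{3\Delta}\le C\left(\frac N\Delta\right)^{1/2},
\end{equation}
because $N\Delta\ge1$. Inserting Steps 2 and 3 and \eqref{eq:tausmall} into \eqref{eq:key}, we arrive at
$$\big\|kS^W-\tanh(\Delta)g+\bar U(y)\big\|\le C(N/\Delta)^{1/4}.$$
Furthermore, $U+k\omega=|x|^2-km\log|x|^2$, and the moments of the gamma distribution give
\begin{equation}\label{eq:Uomega}
\|\bar U+k\bar\omega\|^2=a-2km+k^2m^2\psi'(a)\le\frac{N^2}{4a}+1\le C,
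\end{equation}
where we used $\psi'(a)\le a^{-1}+a^{-2}$. This proves (i).

By reversibility and the independence of radius and direction we have $(g,\bar\omega(y))=(1+q)(\phi,\bar\omega)=0$. So (i) and \eqref{eq:dist} imply $|\sqrt{I^W-I_1}-\sqrt V|\le C\varepsilon$. Since $\varepsilon\le1+\sqrt N$, assertion (ii) follows from \eqref{eq:V}.
\end{proof}

For $\beta=1,2,4$ the constant $\kappa$ equals $6-\pi^2/2\approx1.07$, $2-\pi^2/6\approx0.36$ and $7/4-\pi^2/6\approx0.11$, respectively. For fixed $\alpha\Delta$ the best possible relative improvement on $\widehat k_n$ from the unlabelled particles is asymptotically $2k\kappa(k)\coth(\alpha\Delta)/N$. This reaches order one when $\alpha\Delta$ is of order $1/N$. We now show that this is indeed the threshold, also for the process with jumps.

\begin{theorem}\label{theo:threshold}
Let $k,\alpha>0$ be fixed and let $\Delta=\Delta_N$. As $N\to\infty$, the following are equivalent:
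\begin{itemize}
\item[(i)] $N\Delta_N\to\infty$,
\item[(ii)] $I_1/I\to1$,
\item[(iii)] $I_1/I^W\to1$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof:]
Again let $\alpha=1$. Clearly (ii) implies (iii).

\textbf{Step 1:} We show that (i) implies (ii). We have $I_1\ge N^2\min(1,\Delta)/C$, so for $\Delta\ge1$ Theorem \ref{theo:general} suffices. For $\Delta\le1$ we need a better bound for $K(t)$. By the symmetry of $u_t$, \eqref{eq:logmean} and \eqref{eq:KL},
$$\int\frac{2(u_t-u_t^v)^2}{u_t+u_t^v}\,\mu(x)\diff x\le\min\left(4,\frac{4\langle v,y\rangle^2}t\right).$$
Together with \eqref{eq:grad} this gives
$$K(t)\le\frac Nt+2k\int\sum_{v\in R_+}\min\big(t^{-1},\langle v,y\rangle^{-2}\big)\diff\mu .$$
The integrand is symmetric, so we may order $y$. By \eqref{eq:location} the roots with $s_v\le1/2$ contribute at most $3N/(kt)$ to the integral. For any other root $v=(e_i-e_j)/\sqrt2$ the spacing of the Hermite zeros gives $\langle v,y\rangle^2\ge\langle v,z\rangle^2/4\ge k(i-j)^2/(4N)$. These roots contribute at most
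$$N\sum_{l\ge1}\min\left(\frac1t,\frac{4N}{kl^2}\right)\le4N\sqrt{\frac N{kt}} .$$
Hence $K(t)\le\frac Nt(7+8\sqrt{kNt})$, and \eqref{eq:K} yields $\Delta^2\|\tau\|^2\le CN(1+\sqrt{N\Delta})$. By \eqref{eq:dist} and \eqref{eq:final} we conclude that
$$\frac{I-I_1}{I_1}\le C\,\frac{1+\sqrt{N\Delta}}{N\Delta},$$
which tends to zero under (i).

\textbf{Step 2:} We show that (iii) implies (i). We indicate the distance between observations as an argument. Differentiating $P_{j\Delta}=P_\Delta^j$ on invariant polynomials shows that the score at distance $j\Delta$ is a conditional expectation of $\sum_{i=1}^jS^W(X_{(i-1)\Delta},X_{i\Delta})$. The summands are martingale differences, so $I^W(j\Delta)\le jI^W(\Delta)$.

Suppose that $N\Delta_N\le B$ along a subsequence. By Theorem \ref{theo:exact} we may enlarge $B$ such that $I^W(\Delta')\ge I_1(\Delta')+N\kappa(k)/2$ for all large $N$ and all $\Delta'\ge B/N$. Choose $j=j_N$ with $B\le Nj\Delta_N\le2B$. Then $jI_1(\Delta_N)\le m^2j\Delta_N/a\le NB/k$, and therefore
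$$\frac{I^W(\Delta_N)}{I_1(\Delta_N)}\ge\frac{I^W(j\Delta_N)}{jI_1(\Delta_N)}\ge\frac{\tanh(j\Delta_N)}{j\Delta_N}+\frac{k\kappa(k)}{2B}.$$
The right-hand side converges to a number larger than one, which contradicts (iii).
\end{proof}

\section{Estimator based on the direction}
The estimator $\widehat k_n$ requires the unit of length to be known. Suppose now that we observe the orbits of $\sigma X_{i\Delta}$, where $\sigma>0$ is unknown and $\alpha$ may be known or unknown. The relevant bound is then the efficient information $I^*$, the squared distance of $S^W$ from the span of the scores of the nuisance parameters.

The statistic $\omega$ does not depend on $\sigma$, and Theorem \ref{theo:exact} suggests defining $\widetilde k_n$ by
$$M(\widetilde k_n)=\frac1n\sum_{i=1}^n\omega(X_{i\Delta}).$$
Since $M'=V>0$, this equation has at most one solution.

\begin{theorem}
For every $k>0$ the following holds.
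\begin{itemize}
\item[(i)] If $N\alpha\Delta\ge1$, then $|I^*-N\kappa(k)|\le C\sqrt N\,\varepsilon$.
\item[(ii)] For fixed $N$ and $n\to\infty$, the estimator $\widetilde k_n$ exists with probability tending to one, and $\sqrt n(\widetilde k_n-k)$ converges in distribution to a centred normal law with variance $s_N^2$. For fixed $\alpha\Delta$ we have $s_N^2I^*\to1$ as $N\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof:]
\textbf{Step 1:} We may assume that the true value of $\sigma$ is one. The generator of $\sigma X$ is $\frac{\sigma^2}2\D_k-\alpha\langle x,\nabla\rangle$. Its derivatives with respect to $\log\sigma$ and $\log\alpha$ are $\D_k$ and $L-\frac12\D_k$. By Duhamel's formula, \eqref{eq:tau} and \eqref{eq:first}, the corresponding scores are
$$S_\sigma=2\tanh(\alpha\Delta)(g+\tau^W/\alpha),\qquad S_\alpha=\Delta\tau^W-\tfrac12S_\sigma .$$
As $\int u_t^W(x,y)\mu(x)\diff x=1$ for all $t$, the function $\tau^W$ is orthogonal to every square integrable function of $y$ alone. Hence both scores are orthogonal to $\bar\omega(y)$. On the other hand, Theorem \ref{theo:exact}(i) and \eqref{eq:tausmall} give
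$$\|S^W-S_\sigma/(2k)-\bar\omega(y)\|\le C\varepsilon .$$
Thus $|\sqrt{I^*}-\sqrt V|\le C\varepsilon$ whether or not $\alpha$ is known, and (i) follows from \eqref{eq:V}.

\textbf{Step 2:} On centred functions in $L^2(\mu)$ the operator $P_t$ has norm at most $e^{-\alpha t}$. So the stationary chain $(X_{i\Delta})$ is ergodic and $\bar\omega$ lies in the range of $1-P_\Delta$, which is the condition for the central limit theorem of \cite{GoL}. The delta method gives the existence and the asymptotic normality of $\widetilde k_n$, with
$$s_N^2=\frac1{V^2}\Big(V+2\sum_{j\ge1}\|P_{j\Delta/2}\bar\omega\|^2\Big).$$
By \eqref{eq:decay} and \eqref{eq:Uomega} the series is at most $C\varepsilon^2/(1-e^{-\alpha\Delta})$. For fixed $\alpha\Delta$ this is of order $\sqrt N$. Hence $s_N^2N\kappa(k)\to1$ by \eqref{eq:V}, and (ii) follows from (i).
\end{proof}

Thus, for Dyson's Brownian motion, the information on $k$ splits into two parts. The modulus carries a part of order $N^2$, which is extracted by the first eigenfunction and is lost when the scale is unknown. The direction carries a part of order $N$, and for this part observations at a distance much larger than $1/(\alpha N)$ are asymptotically as informative as independent ones. For the Dunkl process with its jumps, Theorems \ref{theo:general} and \ref{theo:exact} show that $I-I_1$ is also of exact order $N$ for fixed $\alpha\Delta$. We have not determined the constant in that case, nor whether the logarithm in Theorem \ref{theo:general}(ii) can be removed.

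\begin{thebibliography}{99}
\bibitem{AMS} Amorino, C., Ma{\l}ecki, J. and Shevchenko, R., Drift parameter estimation for interacting particle systems with singular repulsion, arXiv:2610.20090 (2026).
\bibitem{BGL} Bakry, D., Gentil, I. and Ledoux, M., \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{BS} Bibby, B.M. and S{\o}rensen, M., Martingale estimation functions for discretely observed diffusion processes, \emph{Bernoulli} 1 (1995), 17--39.
\bibitem{dJ} de Jeu, M.F.E., The Dunkl transform, \emph{Invent. Math.} 113 (1993), 147--162.
\bibitem{Dy} Dyson, F.J., A Brownian-motion model for the eigenvalues of a random matrix, \emph{J. Math. Phys.} 3 (1962), 1191--1198.
\bibitem{ESY} Erd\H{o}s, L., Schlein, B. and Yau, H.-T., Universality of random matrices and local relaxation flow, \emph{Invent. Math.} 185 (2011), 75--119.
\bibitem{FMW} Fradelizi, M., Madiman, M. and Wang, L., Optimal concentration of information content for log-concave densities, in: \emph{High Dimensional Probability VII}, Birkh\"auser, 2016; arXiv:1508.04093.
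\bibitem{GL} Gaudreau Lamarre, P.Y., Recovering parameters from edge fluctuations: beta-ensembles and critically-spiked models, arXiv:2503.14414 (2025).
\bibitem{GH} Godambe, V.P. and Heyde, C.C., Quasi-likelihood and optimal estimation, \emph{Internat. Statist. Rev.} 55 (1987), 231--244.
\bibitem{GoL} Gordin, M.I. and Lif\v{s}ic, B.A., The central limit theorem for stationary Markov processes, \emph{Soviet Math. Dokl.} 19 (1978), 392--394.
\bibitem{H} Hufnagel, N., \emph{Limit Theorems and Statistical Inference for Bessel and Dunkl Processes}, Dissertation, TU Dortmund, 2022.
\bibitem{HW} Hufnagel, N. and Woerner, J.H.C., Martingale estimation functions for Bessel processes, \emph{Stat. Inference Stoch. Process.} 25 (2022), 337--353.
\bibitem{KS} Kessler, M. and S{\o}rensen, M., Estimating equations based on eigenfunctions for a discretely observed diffusion process, \emph{Bernoulli} 5 (1999), 299--314.
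\bibitem{LZ} Lyons, T.J. and Zheng, W., A crossing estimate for the canonical process on a Dirichlet space and a tightness result, \emph{Ast\'erisque} 157--158 (1988), 249--271.
\bibitem{Me} Mehta, M.L., \emph{Random Matrices}, 3rd ed., Elsevier, 2004.
\bibitem{Op} Opdam, E.M., Dunkl operators, Bessel functions and the discriminant of a finite Coxeter group, \emph{Compositio Math.} 85 (1993), 333--373.
\bibitem{R98} R\"osler, M., Generalized Hermite polynomials and the heat equation for Dunkl operators, \emph{Comm. Math. Phys.} 192 (1998), 519--542.
\bibitem{R99} R\"osler, M., Positivity of Dunkl's intertwining operator, \emph{Duke Math. J.} 98 (1999), 445--463; arXiv:q-alg/9710029.
\bibitem{RV} R\"osler, M. and Voit, M., Markov processes related with Dunkl operators, \emph{Adv. Appl. Math.} 21 (1998), 575--643.
\bibitem{Sz} Szeg\H{o}, G., \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
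\end{thebibliography}

\end{document}
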